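\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dev}{\operatorname{dev}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{On the exact minimax error of high-dimensional distributed convex optimization over time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents that minimize a sum of private convex functions over an intersection of private convex sets, communicating for $T$ rounds over an arbitrary sequence of directed graphs. Local computation is unrestricted. We study two cases. In the first, the objectives are nonsmooth, and one agent must report a point and a bound on its penalized cost. In the second, the sum is strongly convex, the local functions may be smooth, and the agent must locate the minimizer. Given Euclidean bounds on the solution and on the Lipschitz constants or multipliers, we determine the smallest worst-case error on each network, with its exact constant, in the limit of large dimension $n$. It is given by a semidefinite program with a matrix variable of order $O(NT)$, where $N$ is the number of agents. When the graph sequence is known in advance, the dual solution is a deterministic algorithm that attains this error in every dimension, with one convex subproblem per agent and round and messages of $O(NT)$ vectors. As $n\to\infty$, no randomized algorithm with messages of $2^{o(n)}$ bits does better.
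\end{abstract}

\section{Introduction}

In networks of sensors, vehicles or processors, communication is often far more expensive than computation. Links appear and disappear, they may work in one direction only, and a decision is usually due by a deadline. A designer who knows which links will be available before the deadline would like to know how good the decision can be, and which algorithm produces it.

In this paper, we study this question for the constrained convex program of Zhu and Mart\'{\i}nez~\cite{ZM}, in which every agent holds a private objective function and a private constraint set. That work proposes two primal-dual subgradient algorithms by which the agents seek an optimal solution and the optimal value over changing topologies, and it leaves the convergence rates open. We ask for the best error of \emph{any} algorithm, on each individual network and at each deadline.

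\emph{Literature Review.} Consensus-based subgradient methods are developed in~\cite{NO,NOP}, and~\cite{DAW} relates their rates to the spectrum of the network. Lower bounds on communication appear in~\cite{AS}. Optimal methods are given in~\cite{S17,S18} for fixed graphs and in~\cite{K21,K24} for time-varying graphs; see also~\cite{LLZ,YK}. These results hold up to constant or logarithmic factors, and they summarize the network by a single number, such as its diameter or eigengap. Their multi-round lower bounds restrict the operations that an algorithm may perform, typically to linear combinations of gradients or proximal points. Lower bounds for several rounds without such a restriction are asked for in~\cite{AS}. Unrestricted protocols are considered in~\cite{TL,VWW,AKZ}, with an emphasis on the number of bits needed for exact or highly accurate solutions.

For centralized methods, exact worst-case errors can be computed by semidefinite programming~\cite{DT14}, and exact oracle complexities are known for some classes~\cite{DT22}. The paper~\cite{DT20} is the closest to our upper bounds: we borrow from it the idea of reading the coefficients of a method off the multipliers of orthogonality constraints. Semidefinite programs are used in~\cite{CH} to evaluate given decentralized methods, and in~\cite{BB} to design splitting methods with a prescribed communication pattern. Our lower bounds build on pointer chasing~\cite{NW} and on standard tools of information complexity~\cite{BJKS}.

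\emph{Statement of Contributions.} We associate two semidefinite programs with an arbitrary time-varying directed network and a deadline. The first concerns nonsmooth problems, where the output is a point and a bound on its penalized cost. The second concerns strongly convex, possibly smooth, problems, where the output is an estimate of the minimizer. Both programs see the network only through its causal order.

Every optimal dual solution gives a deterministic algorithm. In the first case this algorithm takes one proximal step per agent and round, and it handles different local constraint sets without a constraint qualification. Every primal solution gives a random family of instances that is hard for all algorithms whose messages are subexponential in the dimension. By semidefinite duality the two bounds coincide, so we obtain the minimax error itself in the limit of large dimension (Theorems~\ref{th1} and~\ref{th2}). The main step is Lemma~\ref{hide}. It shows that any family of subspaces that grows along the causal order can be imposed as a limit on what the agents learn.

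We then evaluate the first program. Let $R$ be the radius of the feasible region and $L$ the sum of the local Lipschitz constants. Under strong connectivity with period $B$, the worst error over all networks and all divisions of $L$ is asymptotic to $RL(N-1)B/(2T)$ as $T\to\infty$. On a fixed undirected graph, neither the diameter nor the eigengap determines the error. For large $T$, a spread parameter of the graph determines it within a factor $\sqrt{8\ln N}$, and gives the exact leading constant for paths and hypercubes.

Our results count rounds and ignore the cost of local computation. The algorithms relay up to $O(NT)$ vectors per message and use the graph sequence to compute their coefficients. Section~\ref{unknown} removes the latter requirement at the price of much longer messages.

\section{Problem formulation and assumptions}

\subsection{Problem formulation}

The agents $V:=\{1,\dots,N\}$, $N\ge2$, wish to solve
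\begin{equation}\label{prob}
\min_{x\in\real^n} f(x):=\sum_{i=1}^N f^{[i]}(x),\quad{\rm s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in\cap_{i=1}^NX^{[i]}.
\end{equation}
The convex function $f^{[i]}:\real^n\to\real$ and the closed convex set $X^{[i]}$ are private to agent $i$. The convex map $g$ and the affine map $h$ are public. We absorb these two constraints into one or more of the local sets and do not mention them again. We write $x^*$ for an optimal solution and $f^*$ for the optimal value. Constants $R>0$ and $L_1,\dots,L_N>0$ are known to all agents, and $L:=\sum_iL_i$. Their roles are specified in each case below.

\subsection{Network model}

The network is any sequence of directed graphs $(V,E(k))$, $k\ge0$. If $(j,i)\in E(k)$, the message sent by $j$ at time $k$ is available to $i$ at time $k+1$. A designated agent $o$ must produce the output at a deadline $T\ge1$.

An \emph{event} is a pair $u=(i,k)$, and we put $i(u):=i$. The \emph{causal order} $\preceq$~\cite{Lamport} is the partial order generated by $(i,k)\preceq(i,k+1)$ and by $(j,k)\preceq(i,k+1)$ for $(j,i)\in E(k)$. Let
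\[
\bar u:=(o,T),\qquad \UU:=\{u\;|\;u\preceq\bar u\}.
\]
Only the events in $\UU$ can influence the output. The following is assumed throughout.

\begin{assumption}[Reachability]\label{reach}
Every agent has an event in $\UU$.
\end{assumption}

The events of agent $i$ in $\UU$ are then $(i,0),\dots,(i,T_i)$ for some $0\le T_i\le T$. We need no balance, symmetry or periodicity.

\begin{definition}[Algorithms and minimax error]
In an \emph{algorithm with $b$-bit messages}, each agent broadcasts $b$ bits to its out-neighbors at each time. These bits, and the output, are arbitrary measurable functions of the agent's own data, the messages it has received, and a shared random seed. The rules may depend on the whole graph sequence and on all the public constants. The algorithm \emph{has error $\epsilon$} on a class of problems if, on each of them, its output is $\epsilon$-accurate with probability at least $2/3$. The \emph{minimax error} is the infimum of such $\epsilon$ over all algorithms.
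\end{definition}

Accuracy is defined separately in the two cases. Individually addressed messages are covered by replacing $b$ with $Nb$.

\subsection{Notions and notations}

All norms are Euclidean. For vectors $\phi_1,\dots,\phi_N$ in a Hilbert space, we let
\begin{equation}\label{dev}
\dev(\phi):=\min_m\sum_{i=1}^NL_i\|\phi_i-m\|
=\max\Big\{\sum_{i=1}^N\ip{p_i}{\phi_i}\;\Big|\;\sum_{i=1}^Np_i=0,\ \|p_i\|\le L_i\Big\}.
\end{equation}
The equality follows from the minimax theorem. A family of subspaces $(H_u)_{u\in\UU}$ is \emph{nested} if $H_u\subseteq H_v$ whenever $u\preceq v$. We write $P_u$, or $P_{i,k}$, for the orthogonal projection onto $H_u$.

\section{Case (i): nonsmooth objectives and compact constraint sets}

In this section, the local functions are merely convex.

\begin{assumption}[Bounded constraint sets]\label{asm1}
The sets $X^{[i]}$ have a common point and lie in the ball $\{\|x\|\le R\}$.
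\end{assumption}

\subsection{Preliminaries}

\subsubsection{A penalty function}
Define
\[
F(x):=\sum_{i=1}^N\min_{y\in X^{[i]}}\{f^{[i]}(y)+L_i\|x-y\|\}.
\]
The output is a point $\hat x$ and a number $\hat y$. It is \emph{$\epsilon$-accurate} if
\[
F(\hat x)\le\hat y\le f^*+\epsilon.
\]
A \emph{Lipschitz instance} is one in which every $X^{[i]}$ is the ball of radius $R$, $f^{[i]}$ is $L_i$-Lipschitz, and $f^{[i]}(0)=0$. For such instances $F=f$ on the ball, so accuracy means that the agent knows a nearly optimal point and the optimal value within $\epsilon$.

\subsubsection{A semidefinite program}
Consider the following problem in vectors $z$, $p_i$ ($i\in V$) and $x_u$ ($u\in\UU$) of a Euclidean space of any dimension:
\begin{equation}\label{sdp1}
\begin{aligned}
\Phi:=\max\quad&\sum_{i=1}^N\ \min_{0\le k\le T_i}\ip{p_i}{x_{(i,k)}}\\
{\rm s.t.}\quad&\|z\|\le R,\quad\|p_i\|\le L_i,\quad\textstyle\sum_ip_i=0,\\
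&\ip{z-x_v}{x_u}=0\quad\text{for all }u\preceq v.
\end{aligned}
\end{equation}
After eliminating $p_N$, this is a semidefinite program in a Gram matrix of order at most $N(T+2)$. One may think of $z$ as the unknown solution and of $x_v$ as the part of it that is known at event $v$. The last constraint with $u=v$ gives $\|x_v\|\le\|z\|$. Hence the maximum is attained, and $0\le\Phi\le RL$.

\begin{lemma}[Multipliers in case (i)]\label{mult1}
There exist numbers $w_v\ge0$ with $\sum_{k}w_{(i,k)}=1$ for each $i$, real numbers $c_{vu}$ for $u\preceq v$, and $\alpha,\gamma_i\ge0$ with $\alpha R^2+\sum_i\gamma_iL_i^2=\Phi$, such that
\begin{equation}\label{dual1}
\sum_{v}w_v\ip{p_{i(v)}}{x_v}+\sum_{u\preceq v}c_{vu}\ip{z-x_v}{x_u}\le\alpha\|z\|^2+\sum_i\gamma_i\|p_i\|^2
\end{equation}
for all vectors $z,p_i,x_u$ with $\sum_ip_i=0$. Moreover, $c_{vv}\ge0$.
\end{lemma}

\subsection{Distributed causal proximal algorithm}

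The multipliers depend neither on $n$ nor on the private data, and are computed offline. They define the \emph{Distributed Causal Proximal} algorithm (DCP, for short). The agents relay every iterate they receive, so that $x_u$ is available at event $v$ whenever $u\prec v$.

At each event $v=(i,k)\in\UU$, agent $i$ computes
\begin{equation}\label{dcp}
x_v\in\arg\min_{x\in X^{[i]}}\Big\{w_vf^{[i]}(x)+\frac{c_{vv}}{2}\|x\|^2+\sum_{u\prec v}c_{vu}\ip{x_u}{x}\Big\}.
\end{equation}
At time $T_i$ it also sends $\bar x^{[i]}:=\sum_kw_{(i,k)}x_{(i,k)}\in X^{[i]}$ and the value $f^{[i]}(\bar x^{[i]})$. Agent $o$ outputs
\[
\hat x\in\arg\min_m\sum_iL_i\|\bar x^{[i]}-m\|,\qquad
\hat y:=\sum_i\big(f^{[i]}(\bar x^{[i]})+L_i\|\bar x^{[i]}-\hat x\|\big).
\]

The next theorem states that this algorithm cannot be improved in high dimension.

\begin{theorem}[Minimax error in case (i)]\label{th1}
Consider any network and deadline satisfying Assumption~\ref{reach}.

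(a) In every dimension, and for every problem satisfying Assumption~\ref{asm1}, the output of the DCP algorithm is $\Phi$-accurate.

(b) There is a universal constant $C$ with the following property. If $\eta\in(0,1)$ and
\[
n\ge C\,T\eta^{-2}\ln(bNT),
\]
then no algorithm with $b$-bit messages has error $\Phi-\eta RL$ on the Lipschitz instances.

(c) If $b_n/n\to\infty$ and $(\ln b_n)/n\to0$, the minimax error on the Lipschitz instances with $b_n$-bit messages converges to $\Phi$ as $n\to\infty$.
\end{theorem}

\begin{remark}
Part (a) needs no Lipschitz bound and no constraint qualification. Suppose in addition that there are subgradients $p_i^*$ at $x^*$ of $f^{[i]}$ restricted to $X^{[i]}$ with $\sum_ip_i^*=0$. They exist, for instance, if the relative interiors of the $X^{[i]}$ intersect~\cite[Thm.~23.8]{Rock}. If $L_i\ge2\|p_i^*\|$, then $\sum_if^{[i]}(\bar x^{[i]})\ge f^*-\frac12\sum_iL_i\|\bar x^{[i]}-\hat x\|$. Together with (a), this gives
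\[
\Big|\sum_if^{[i]}(\bar x^{[i]})-f^*\Big|\le\Phi,\qquad\sum_iL_i\|\bar x^{[i]}-\hat x\|\le2\Phi .
\]
\end{remark}

\section{Case (ii): strongly convex objective}

We now turn to problems with a unique solution. Let $\bar f^{[i]}$ equal $f^{[i]}$ on $X^{[i]}$ and $+\infty$ elsewhere. Fix public constants $0\le\mu_i<\beta_i\le\infty$ with $\sum_i\mu_i>0$.

\begin{assumption}[Curvature and bounded multipliers]\label{asm2}
Each $\bar f^{[i]}-\frac{\mu_i}{2}\|\cdot\|^2$ is convex. If $\beta_i<\infty$, then $X^{[i]}=\real^n$ and $f^{[i]}$ has a $\beta_i$-Lipschitz gradient. Furthermore, $\|x^*\|\le R$, and there are $p_i^*\in\partial\bar f^{[i]}(x^*)$ with $\sum_ip_i^*=0$ and $\|p_i^*\|\le L_i$.
\end{assumption}

The output is a point $\hat x$. It is \emph{$\epsilon$-accurate} if $\|\hat x-x^*\|\le\epsilon$.

\subsection{Preliminaries}

With $1/\infty:=0$, define the quadratic form
\[
S_i(a,c):=\ip{c-\mu_ia}{a-c/\beta_i}.
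\]
It is standard that $S_i(\omega-\omega')\ge0$ for any two points $\omega,\omega'$ in the graph of $\partial\bar f^{[i]}$. For $\beta_i=\infty$ this is strong monotonicity, and otherwise it is the cocoercivity of the gradient of $f^{[i]}-\frac{\mu_i}{2}\|\cdot\|^2$.

The program for this case has one more vector $s_u$ per event:
\begin{equation}\label{sdp2}
\begin{aligned}
\Psi^2:=\max\quad&\|z-x_{\bar u}\|^2\\
{\rm s.t.}\quad&\|z\|\le R,\quad\|p_i\|\le L_i,\quad\textstyle\sum_ip_i=0,\\
&S_{i(v)}(z-x_v,\,p_{i(v)}-s_v)\ge0\quad\text{for all }v,\\
&z-x_v\text{ and }p_{i(v)}-s_v\text{ are orthogonal to }x_u\text{ and }s_u\text{ for all }u\preceq v.
\end{aligned}
\end{equation}
It is again a semidefinite program with a compact feasible set. We abbreviate $\omega_i:=(z,p_i)$ and $\zeta_u:=(x_u,s_u)$, and let real $2\times2$ matrices act on such pairs blockwise.

\begin{lemma}[Multipliers in case (ii)]\label{mult2}
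There exist $w_v\ge0$, $2\times2$ matrices $C_{vu}$ for $u\preceq v$, and $\alpha,\gamma_i\ge0$ with $\alpha R^2+\sum_i\gamma_iL_i^2=\Psi^2$, such that
\begin{equation}\label{dual2}
\|z-x_{\bar u}\|^2+\sum_vJ_v(\omega_{i(v)},\zeta_v)\le\alpha\|z\|^2+\sum_i\gamma_i\|p_i\|^2
\end{equation}
for all vectors with $\sum_ip_i=0$, where
\[
J_v(\omega,\zeta):=w_vS_{i(v)}(\omega-\zeta)+\Big\langle\omega-\zeta,\;C_{vv}\zeta+\sum_{u\prec v}C_{vu}\zeta_u\Big\rangle .
\]
Moreover, $J_v$ is concave in $\zeta$.
\end{lemma}

\subsection{Distributed causal primal-dual algorithm}

Agent $i$ knows the compact set
\[
K_i:=\{(x,p)\;|\;p\in\partial\bar f^{[i]}(x),\ \|x\|\le R,\ \|p\|\le L_i\},
\]
which contains $(x^*,p_i^*)$. In the \emph{Distributed Causal Primal-Dual} algorithm (DCPD, for short), the agent solves the concave maximization problem
\begin{equation}\label{dcpd}
\zeta_v\in\arg\max_{\zeta\in\operatorname{co}(K_i)}\ \min_{\omega\in K_i}J_v(\omega,\zeta)
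\end{equation}
at each of its events $v\in\UU$. The pairs $\zeta_v$ are relayed as before, and the output is $\hat x:=x_{\bar u}$.

\begin{theorem}[Minimax error in case (ii)]\label{th2}
Consider any network and deadline satisfying Assumption~\ref{reach}, and the class of problems satisfying Assumption~\ref{asm2}.

(a) In every dimension, the output of the DCPD algorithm satisfies $\|\hat x-x^*\|\le\Psi$.

(b) For each $\epsilon<\Psi$ there is a constant $C$, depending on $\epsilon$, the network, $T$ and the public constants, with the following property. If $n\ge C\ln(2b)$, no algorithm with $b$-bit messages has error $\epsilon$.

(c) If $b_n/n\to\infty$ and $(\ln b_n)/n\to0$, the minimax error with $b_n$-bit messages converges to $\Psi$ as $n\to\infty$.
\end{theorem}

\begin{remark}
The proof of (a) uses only the inequality $S_i(\omega-\omega')\ge0$. It therefore applies to any operators with closed graphs that satisfy this inequality, such as the strongly monotone operators of saddle-point problems. By (b), finding a zero of a sum of such operators has the same limiting minimax error as minimization.
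\end{remark}

\section{Convergence and optimality analysis}

We first establish the multipliers and the upper bounds. We then prove a lemma that limits what any algorithm can learn, and derive both lower bounds from it.

\begin{lemma}[Feasible points and nested subspaces]\label{nested}
Vectors satisfy the orthogonality constraints of~\eqref{sdp1} if and only if $x_v=P_vz$ for some nested family. They satisfy those of~\eqref{sdp2} if and only if $x_v=P_vz$ and $s_v=P_vp_{i(v)}$ for some nested family.
\end{lemma}

\begin{proof}
Given a nested family, $x_u$ and $s_u$ belong to $H_v$ for $u\preceq v$, while $z-x_v$ and $p_{i(v)}-s_v$ are orthogonal to $H_v$. Conversely, let $H_v$ be the span of the $x_u$ (resp.\ of the $x_u$ and $s_u$) with $u\preceq v$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{mult1} and~\ref{mult2}}

We check Slater's condition for both programs.

Take orthonormal vectors $e_u,e_u'$ ($u\in\UU$) and $e_0,\dots,e_{N-1}$, and put $e_N:=-\sum_{i=1}^{N-1}e_i$. Choose numbers $a_{i,u}$ with $a_{i(u),u}=1$ and $\sum_ia_{i,u}=0$. Let
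\[
H_v:=\operatorname{span}\{e_u,e_u'\;|\;u\preceq v\},\qquad z:=e_0+\sum_ue_u,\qquad p_i:=e_i+\sum_ua_{i,u}e_u'.
\]
Then $x_v=\sum_{u\preceq v}e_u$ and $s_v=\sum_{u\preceq v}a_{i(v),u}e_u'$ form triangular systems with unit diagonal. Hence $z,p_1,\dots,p_{N-1}$ and all the $x_v,s_v$ are linearly independent. Their Gram matrix is positive definite and satisfies the equality constraints. After scaling, and after dropping the $s_v$, it is a Slater point of~\eqref{sdp1}.

For~\eqref{sdp2} we must also make every $S_i$ positive. List the events as $u_1,\dots,u_m$ in an order compatible with $\preceq$. With a new orthonormal basis, let
\[
H_{u_l}:=\operatorname{span}\{e_1,\dots,e_{l-1}\},\qquad z:=\sum_l\delta^le_l,\qquad p_i:=\sum_l a_{i,l}\,\delta^le_l,
\]
where $\sum_ia_{i,l}=0$, and $\mu_i<a_{i,l}<\beta_i$ for $i=i(u_l)$. At $u_l$ the form $S_i$ equals
\[
\delta^{2l}\big((a_{i,l}-\mu_i)(1-a_{i,l}/\beta_i)+O(\delta^2)\big).
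\]
For small $\delta>0$, all the inequalities are therefore strict. Adding a small multiple of the previous Gram matrix produces a Slater point of~\eqref{sdp2}.

By Fact~1 of the Appendix, both duals are attained with no gap. In~\eqref{sdp1}, we replace the $i$th minimum by a scalar variable that is at most each $\ip{p_i}{x_{(i,k)}}$. The multipliers $w_{(i,k)}$ of these constraints must sum to one. Dual feasibility is then exactly~\eqref{dual1}, and likewise~\eqref{dual2}. Finally, setting all vectors but $x_v$ (resp.\ $\zeta_v$) to zero gives $c_{vv}\ge0$ (resp.\ $w_vS_{i(v)}(\zeta)-\ip{\zeta}{C_{vv}\zeta}\le0$). The latter expression is the quadratic part of $J_v$ in $\zeta$. \hfill$\blacksquare$

\subsection{Proofs of part (a) of Theorems~\ref{th1} and~\ref{th2}}

\noindent\textbf{Case (i).} Since $x^*\in X^{[i]}$, the optimality condition of~\eqref{dcp} gives
\begin{equation}\label{opt}
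w_v\big(f^{[i]}(x_v)-f^{[i]}(x^*)\big)\le\sum_{u\preceq v}c_{vu}\ip{x^*-x_v}{x_u},\qquad i=i(v).
\end{equation}
Let $p_i$ attain the maximum in~\eqref{dev} for the vectors $\bar x^{[i]}$. We use Jensen's inequality, then~\eqref{opt}, and then~\eqref{dual1} with $z=x^*$:
\begin{align*}
\hat y-f^*&=\sum_i\big(f^{[i]}(\bar x^{[i]})-f^{[i]}(x^*)\big)+\sum_i\ip{p_i}{\bar x^{[i]}}\\
&\le\sum_{u\preceq v}c_{vu}\ip{x^*-x_v}{x_u}+\sum_vw_v\ip{p_{i(v)}}{x_v}\le\Phi .
\end{align*}
Also $F(\hat x)\le\hat y$, because $\bar x^{[i]}\in X^{[i]}$.

\noindent\textbf{Case (ii).} We claim that the optimal value of~\eqref{dcpd} is nonnegative. The argument is the classical one for extending monotone sets~\cite{DF}. By Lemma~\ref{mult2} and the minimax theorem, this value equals
\[
\min_\nu\ \max_{\zeta\in\operatorname{co}(K_i)}\int J_v(\omega,\zeta)\,d\nu(\omega),
\]
where $\nu$ ranges over the probability measures on $K_i$. Choose $\zeta$ to be the barycenter of $\nu$. The second term of $J_v$ then integrates to zero, and the first integrates to
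\[
\frac{w_v}{2}\iint S_i(\omega-\omega')\,d\nu(\omega)\,d\nu(\omega')\ge0 .
\]
This proves the claim. In particular, $J_v((x^*,p_i^*),\zeta_v)\ge0$ at every event. Inequality~\eqref{dual2} with $z=x^*$ and $p_i=p_i^*$ now gives $\|x^*-x_{\bar u}\|^2\le\Psi^2$. \hfill$\blacksquare$

\subsection{Hiding a Gaussian matrix from the network}\label{sechide}

Fix a nested family in $\real^d$. Put $P_{i,-1}:=0$, $P_{i,T_i+1}:=I$, and
\[
\Delta_{i,k}:=P_{i,k}-P_{i,k-1},\qquad 0\le k\le T_i+1 .
\]
For each $i$, these are mutually orthogonal projections that sum to $I$. Let $\Gamma$ be an $n\times d$ matrix with independent $N(0,1/n)$ entries, and let $\nu_{i,k}$ be the law of $\Gamma\Delta_{i,k}$. Recall that $\Gamma P$ and $\Gamma(I-P)$ are independent for every orthogonal projection $P$.

We give each agent a large list of candidates for $\Gamma$, arranged so that event $u$ learns essentially nothing beyond $\Gamma P_u$. The input of agent $i$ is a complete $M$-ary tree of depth $T_i+1$ whose nodes are labeled by matrices. Given $\Gamma$ and $0\le k\le T_i+1$, define a law $\PP_{i,k}$ of this tree in two steps:
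\begin{enumerate}
\item Label all nodes independently, with law $\nu_{i,l}$ at depth $l$.
\item Choose a uniformly random node at depth $k$. Overwrite the labels on the path from the root to that node by $\Gamma\Delta_{i,0},\dots,\Gamma\Delta_{i,k}$.
\end{enumerate}
The agent sees the labels, but is not told the chosen path. The law $\PP_{i,k}$ depends on $\Gamma$ only through $\Gamma P_{i,k}$.

We consider two experiments, in each of which the trees are independent given $\Gamma$. In \emph{Experiment~1}, the tree of agent $i$ has law $\PP_{i,T_i+1}$. In \emph{Experiment~0}, it has law $\PP_{i,T_i}$.

\begin{lemma}[Effect of one planted label]\label{plant}
Let $\xi_1,\dots,\xi_M$ be independent with law $\nu$, and let $A$ be an event with $\PP(A)\ge e^{-K}$. Define
\[
r(\xi):=\frac1M\sum_{j=1}^M\frac{\PP(A\,|\,\xi_j=\xi)}{\PP(A)} .
\]
Then $\int|r-1|\,d\nu\le\sqrt{2K/M}$.
\end{lemma}

\begin{proof}
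Conditioned on $A$, the vector $(\xi_1,\dots,\xi_M)$ has density at most $e^K$ with respect to $\nu^M$. Its relative entropy is thus at most $K$. Since $\nu^M$ is a product measure, the relative entropies $K_j$ of the marginals satisfy $\sum_jK_j\le K$. The $j$th ratio in the definition of $r$ is the density of the $j$th marginal. By Pinsker's inequality, $\int|r-1|\,d\nu\le\frac1M\sum_j\sqrt{2K_j}\le\sqrt{2K/M}$.
\end{proof}

A \emph{causal protocol} emits, at each $u\in\UU$, a string $\pi_u$ of $b$ bits. This string is a measurable function of the tree of agent $i(u)$ and of all the strings $\pi_{u'}$ with $u'\prec u$. Set
\begin{equation}\label{param}
\delta:=\frac1{30|\UU|},\qquad K:=(T+1)\ln\frac{2^{b+1}}{\delta},\qquad M:=\Big\lceil\frac{2K}{\delta^4}\Big\rceil .
\end{equation}
Note that $\ln M=O(\ln(bNT))$.

\begin{lemma}[Hiding lemma]\label{hide}
For every causal protocol there is a law $\QQ$ of $(\Gamma,\pi)$ such that:

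(a) Under $\QQ$, the matrix $\Gamma$ has its Gaussian law, and $(\Gamma P_{\bar u},\pi)$ is independent of $\Gamma(I-P_{\bar u})$.

(b) Any two of $\QQ$ and the laws of $(\Gamma,\pi)$ in Experiments~0 and~1 are within total variation distance $1/10$.
\end{lemma}

\begin{proof}
Let $\pi$ be an assignment of strings to events, and let $u=(i,k)$. Denote by $A_u=A_{i,k}$ the set of trees on which agent $i$ emits $\pi_{(i,0)},\dots,\pi_{(i,k)}$ when the earlier strings are those of $\pi$. This set depends only on the $\pi_{u'}$ with $u'\preceq u$. Let $A_{i,-1}$ be the set of all trees. By induction along $\preceq$, the protocol produces $\pi$ if and only if the tree of each agent $i$ lies in $A_{i,T_i}$. Given $\Gamma$, the probabilities of $\pi$ in Experiments~0 and~1 are therefore
\begin{equation}\label{lik}
\prod_i\PP_{i,T_i}(A_{i,T_i})\qquad\text{and}\qquad\prod_i\PP_{i,T_i+1}(A_{i,T_i}).
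\end{equation}

\noindent\textbf{Step 1: Definition of $\QQ$.} Draw $\Gamma$, and visit the events in an order compatible with $\preceq$. At $u=(i,k)$, draw a fresh tree from $\PP_{i,k}$ conditioned on $A_{i,k-1}$, and let $\pi_u$ be the string that the protocol emits on it. If the condition has probability zero, emit a fixed string. Let $q_u$ be the conditional probability of the string actually drawn. Then $\QQ(\pi\,|\,\Gamma)=\prod_uq_u$.

For $u'\preceq u$, nestedness gives $\Gamma P_{u'}=(\Gamma P_u)P_{u'}$. Hence the strings $(\pi_{u'})_{u'\preceq u}$ are functions of $\Gamma P_u$ and of randomness independent of $\Gamma$. It follows that, under $\QQ$,
\begin{equation}\label{indep}
\big(\Gamma P_u,\ (\pi_{u'})_{u'\preceq u}\big)\ \text{ is independent of }\ \Gamma(I-P_u).
\end{equation}
Taking $u=\bar u$ proves (a).

\noindent\textbf{Step 2: Good events.} For $u=(i,k)$, put
\[
r_u:=\PP_{i,k+1}(A_u)/\PP_{i,k}(A_u),
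\]
with $r_u:=0$ if the denominator vanishes. Call $u$ \emph{good} if $q_u\ge\delta2^{-b}$ and $r_u\ge1-\delta$. Suppose that $(i,0),\dots,(i,k-1)$ are good. Then, inductively, $\PP_{i,k}(A_{i,k-1})>0$ and $q_u=\PP_{i,k}(A_u)/\PP_{i,k}(A_{i,k-1})$, so that
\begin{equation}\label{tele}
\PP_{i,k}(A_u)=\prod_{l\le k}q_{(i,l)}\prod_{l<k}r_{(i,l)} .
\end{equation}

We bound the $\QQ$-probability that $u$ is the first event of agent $i$ that is not good. There are $2^b$ strings, so $\QQ(q_u<\delta2^{-b})\le\delta$.

Now condition on $\Gamma P_u$ and $(\pi_{u'})_{u'\preceq u}$. These determine $A_u$, $q_u$, and whether the earlier events of agent $i$ are good. If they are good and $q_u\ge\delta2^{-b}$, then~\eqref{tele} gives $\PP_{i,k}(A_u)\ge e^{-K}$.

Under $\PP_{i,k}$, let $\xi_1,\dots,\xi_M$ be the labels of the children of the chosen node. They are independent with law $\nu_{i,k+1}$, and they are independent of the chosen node and of all other labels. Overwriting $\xi_j$ by a given matrix is thus the same as conditioning on its value. Hence $r_u=r(\Gamma\Delta_{i,k+1})$, with $r$ as in Lemma~\ref{plant} for $A=A_u$.

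By~\eqref{indep}, the matrix $\Gamma\Delta_{i,k+1}$ still has law $\nu_{i,k+1}$ after our conditioning. Lemma~\ref{plant} and Markov's inequality show that $r_u<1-\delta$ has conditional probability at most $\sqrt{2K/M}/\delta\le\delta$. Summing over $u$, all events are good with $\QQ$-probability at least $1-2\delta|\UU|$.

\noindent\textbf{Step 3: Comparison.} Suppose that all events are good. By~\eqref{tele}, each product in~\eqref{lik} equals $\prod_uq_u$ times at most $|\UU|$ of the factors $r_u$. Each is therefore at least $(1-\delta|\UU|)\,\QQ(\pi\,|\,\Gamma)$. So the three laws all dominate one measure of mass at least $1-3\delta|\UU|=9/10$. This proves (b).
\end{proof}

For a leaf $a$ in the tree of agent $i$, let $\Gamma_a$ be the sum of the labels on the path from the root to $a$. Given the chosen paths, and without conditioning on $\Gamma$, the matrices $\Gamma$ and $\Gamma_a$ are jointly Gaussian with independent, identically distributed rows. Each $\Gamma_a$ has the law of $\Gamma$. For all $\xi,\xi'\in\real^d$, we have
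\begin{align}
\EE\ip{\Gamma_a\xi}{\Gamma_{a'}\xi'}&=\ip{P_{i,k}\xi}{\xi'}&&\text{if the paths to $a,a'$ agree exactly up to depth $k$},\label{cov1}\\
\EE\ip{\Gamma_a\xi}{\Gamma\xi'}&=\ip{P_{i,k}\xi}{\xi'}&&\text{if $a$ follows the chosen path exactly up to depth $k$}.\label{cov2}
\end{align}
In Experiment~1, one leaf of each tree has $\Gamma_a=\Gamma$. In Experiment~0, the depth in~\eqref{cov2} is always at most $T_i$.

Below, each local function is built from the agent's tree. An algorithm with a fixed seed then becomes a causal protocol; we extend its rules arbitrarily to data outside its class. The probability bounds from Lemma~\ref{hide} hold for every seed, and hence on average over the seed.

\subsection{Proofs of part (b) of Theorems~\ref{th1} and~\ref{th2}}

\noindent\textbf{Case (i).} Let $\theta:=\eta/4$. Take an optimal solution of~\eqref{sdp1}, multiply all its vectors by $1-\theta$, and use its nested family in Section~\ref{sechide}. Give agent $i$ the function
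\[
f^{[i]}(x):=\max_a\ip{\Gamma_ap_i}{x}
\]
on the ball of radius $R$. We apply Fact~2 of the Appendix to $\|\Gamma z\|^2$, and to $\|\Gamma_ap_i\|^2$ and $\ip{\Gamma_ap_i}{\Gamma z}$ for all leaves. In either experiment, except with probability $12NM^{T+1}e^{-n\theta^2/8}$, we get
\[
\|\Gamma z\|\le R,\qquad\|\Gamma_ap_i\|\le L_i,\qquad
\ip{\Gamma_ap_i}{\Gamma z}\ge\EE\ip{\Gamma_ap_i}{\Gamma z}-\theta RL_i .
\]
By~\eqref{param} and the hypothesis on $n$, the exceptional probability is at most $1/20$ if $C$ is large enough. Outside the exceptional event, the problem is a Lipschitz instance, and the following hold.

In Experiment~1, $f^{[i]}(x)\ge\ip{\Gamma p_i}{x}$ and $\sum_i\Gamma p_i=0$. As $\|\Gamma p_i\|\le L_i$, this gives $F\ge0$ everywhere. Every accurate output has $\hat y\ge0$.

In Experiment~0, equation~\eqref{cov2} gives $\EE\ip{\Gamma_ap_i}{\Gamma z}=\ip{p_i}{x_{(i,k)}}$ for some $k\le T_i$. Hence
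\[
f^*\le f(-\Gamma z)\le-(1-\theta)^2\Phi+\theta RL\le-\Phi+3\theta RL .
\]
Every $(\Phi-\eta RL)$-accurate output has $\hat y\le-\theta RL<0$.

Suppose that an algorithm has error $\Phi-\eta RL$. Let $\pi_{\bar u}$ record whether $\hat y\ge0$. This has probability at least $2/3-1/20$ in Experiment~1, and at most $1/3+1/20$ in Experiment~0. The difference exceeds $1/10$, contradicting Lemma~\ref{hide}(b).

\noindent\textbf{Case (ii).} Let $\eta:=(\Psi-\epsilon)/3$. Mixing an optimal Gram matrix of~\eqref{sdp2} with the Slater point gives a feasible point at which all inequalities are strict and $\|z-x_{\bar u}\|>\Psi-\eta$. Use its nested family, and run Experiment~1. Put
\[
\xi_i:=z-p_i/\beta_i,\qquad\chi_i:=p_i-\mu_iz,\qquad\psi_i(x):=\max_a\ip{\Gamma_a\chi_i}{x}.
\]
Give agent $i$ the set $X^{[i]}=\real^n$ and the function
\[
f^{[i]}(x):=\frac{\mu_i}{2}\|x\|^2+\min_y\Big\{\psi_i(y)+\frac{\beta_i-\mu_i}{2}\|x-y\|^2\Big\}.
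\]
The minimum is read as $\psi_i(x)$ if $\beta_i=\infty$. Otherwise it is a Moreau envelope, whose gradient is $(\beta_i-\mu_i)$-Lipschitz. So $f^{[i]}$ meets the curvature conditions of Assumption~\ref{asm2}.

Let $a\neq a'$ be leaves whose paths agree exactly up to depth $k\le T_i$. By~\eqref{cov1},
\[
\EE\big[\ip{\Gamma_a\chi_i}{\Gamma_a\xi_i}-\ip{\Gamma_{a'}\chi_i}{\Gamma_a\xi_i}\big]
=\ip{(I-P_{i,k})\chi_i}{\xi_i}=S_i(z-x_{(i,k)},\,p_i-s_{(i,k)})>0 .
\]
We apply Fact~2 with a small fixed $\theta$ and take a union bound over the pairs of leaves. There is then a constant $C'$ such that, if $n\ge C'\ln M$, the following hold with probability at least $19/20$:
\[
\|\Gamma z\|\le R,\qquad\|\Gamma p_i\|\le L_i,\qquad\Gamma_a\chi_i\in\partial\psi_i(\Gamma_a\xi_i)\quad\text{for all }i,a.
\]
In particular, $\Gamma\chi_i\in\partial\psi_i(\Gamma\xi_i)$.

The vector $z-\chi_i/(\beta_i-\mu_i)$ is a positive multiple of $\xi_i$, and $\psi_i$ is positively homogeneous. Hence $\Gamma\chi_i$ is a subgradient of the envelope at $\Gamma z$, which means that $\Gamma p_i\in\partial f^{[i]}(\Gamma z)$. These subgradients sum to zero. So Assumption~\ref{asm2} holds, with $x^*=\Gamma z$.

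Suppose that an algorithm has error $\epsilon$. Project its output onto the ball of radius $R$, and round it to an $\eta$-net of that ball. Let $\pi_{\bar u}$ encode the resulting point $\tilde x$. This takes $O(n)$ bits, so we replace $b$ by $b+O(n)$ in~\eqref{param}. The condition $n\ge C'\ln M$ then follows from $n\ge C\ln(2b)$ for a suitable $C$. In Experiment~1,
\[
\PP\big(\|\tilde x-\Gamma z\|\le\Psi-2\eta\big)\ge2/3-1/20 .
\]

Under $\QQ$, on the other hand, $\tilde x-\Gamma x_{\bar u}$ is independent of the centered Gaussian vector $\Gamma(z-x_{\bar u})$, by Lemma~\ref{hide}(a). Anderson's inequality and Fact~2 give, for $n$ large,
\[
\QQ\big(\|\tilde x-\Gamma z\|\le\Psi-2\eta\big)\le\QQ\big(\|\Gamma(z-x_{\bar u})\|\le\Psi-2\eta\big)\le1/20 .
\]
This contradicts Lemma~\ref{hide}(b). \hfill$\blacksquare$

\subsection{Proofs of part (c) of Theorems~\ref{th1} and~\ref{th2}}

The lower bounds follow from part (b). For the upper bounds, round every transmitted vector to a $\rho$-net of the ball that contains it. This costs $O(n\ln(1/\rho))$ bits per vector as $\rho\to0$.

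The local inequalities~\eqref{opt} and $J_v((x^*,p_i^*),\zeta_v)\ge0$ hold for whatever vectors an agent has received. Written in terms of the unrounded iterates, each of them thus holds up to an additive $O(\rho)$, with a constant independent of $n$. Errors do not propagate from one event to the next.

In case (i), the values $f^{[i]}(\bar x^{[i]})\in[-RL_i,RL_i]$ are rounded upward, and $L\rho$ is added to $\hat y$, so that $F(\hat x)\le\hat y$ is preserved. The error is then $\Phi+O(\rho)$. In case (ii), the squared error is at most $\Psi^2+O(\rho)$. A message holds at most $2N(T+2)$ vectors and $N$ scalars. Since $b_n/n\to\infty$, we may let $\rho\to0$. \hfill$\blacksquare$

\section{Discussion}

In this section, we evaluate the two programs on some classes of networks and comment on the model. By Lemma~\ref{nested}, we may reason with projections.

\subsection{Fixed undirected graphs}

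Let the graph be fixed, undirected and connected, with diameter $D$. We define two measures of its spread:
\begin{align*}
\sigma^+&:=\sup\{\dev(\phi)\;|\;\phi_i\in\real^N,\ \|\phi_i-\phi_j\|\le1\text{ on every edge}\},\\
\sigma^-&:=\sup\{\dev(\phi)\;|\;\phi_i\text{ real random variables},\ |\phi_i-\phi_j|\le1\text{ a.s. on every edge}\}.
\end{align*}
In the second line, $\dev$ is computed in $L^2$. These are weighted relatives of the maximum variance embedding~\cite{SBXD} and of the spread constant~\cite{ABS}, respectively.

\begin{proposition}[Error on a fixed graph]\label{fixed}
For $T\ge D$,
\[
\frac{R\sigma^-}{T+D}\le\Phi\le\frac{R\sigma^+}{T-D+1},\qquad\text{and}\qquad\sigma^-\le\sigma^+\le\sqrt{8\ln N}\,\sigma^- .
\]
\end{proposition}

\begin{proof}
Let $m:=T-D+1$ and $A_i:=\sum_{k<m}P_{i,k}$. All the events involved lie in $\UU$. For adjacent $i,j$ and $k\le m-2$, we have $P_{i,k}\le P_{j,k+1}$. Hence $A_i\le A_j+I$, and by symmetry $\|A_i-A_j\|\le1$. Bounding each minimum in~\eqref{sdp1} by an average,
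\[
m\Phi\le\sum_i\ip{p_i}{A_iz}\le\dev(A_1z,\dots,A_Nz)\le R\sigma^+ .
\]

For the lower bound, take $\phi$ as in the definition of $\sigma^-$. Subtracting a common random variable, we may assume that $|\phi_i|\le D/2$. Let $p_i\in L^2$ attain the maximum in~\eqref{dev}. Let $\xi$ be a random sign and $s$ be uniform on $[-D/2,T+D/2]$, independent of each other and of the rest. Put
\[
z:=R,\qquad x_{(i,k)}:=R\,\mathbf 1\{s\le k+\xi\phi_i\},
\]
and use $\xi p_i$ in place of $p_i$. The indicators increase along $\preceq$, so this point is feasible. For every $k$, we have $\ip{\xi p_i}{x_{(i,k)}}=R\,\EE[p_i\phi_i]/(T+D)$. Summing over $i$ gives the bound.

The inequality $\sigma^-\le\sigma^+$ is clear. Take a nonconstant $\phi$ as in the definition of $\sigma^+$, and a standard Gaussian vector $G$. Let $\ell$ be the maximum of $|\ip{G}{\phi_i-\phi_j}|$ over the edges. Since $\EE e^{Z^2/4}=\sqrt2$ for a standard normal $Z$, Jensen's inequality gives $\EE\ell^2\le8\ln N$. Reweight the law of $G$ by $\ell^2/\EE\ell^2$. The variables $\ip{G}{\phi_i-\phi_o}/\ell$ are then admissible for $\sigma^-$, and they form an isometric copy of $\phi/\sqrt{\EE\ell^2}$.
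\end{proof}

\subsection{Periodic and eventual strong connectivity}

We say that the network \emph{completes $m$ epochs} if there are times $k_0<\dots<k_m\le T$ such that $(j,k_r)\preceq(i,k_{r+1})$ for all $i,j$ and all $r<m$.

\begin{proposition}[Error after $m$ epochs]\label{epoch}
If the network completes $m\ge1$ epochs, then $\Phi\le RL/(2m)$. If, moreover, $\mu_i=\mu>0$ and $\beta_i=\beta<\infty$ for all $i$, then
\[
\Psi^2\le\varrho^{2m}\Big(R^2+\frac{\sum_iL_i^2}{N\mu\beta}\Big),\qquad
\varrho:=\frac{\sqrt\beta-\sqrt\mu}{\sqrt\beta+\sqrt\mu}.
\]
\end{proposition}

\begin{proof}
For $r<m$, let $Q_r$ project onto the sum of the subspaces $H_{(i,k_r)}$, $i\in V$, and let $Q_{-1}:=0$. Then $Q_{r-1}\le P_{i,k_r}\le Q_r$. With $A:=\sum_{r<m}Q_r$ and $A_i:=\sum_{r<m}P_{i,k_r}$, it follows that $A-I\le A_i\le A$. So every $A_iz$ is within $R/2$ of $(A-I/2)z$, and $m\Phi\le RL/2$ as above.

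Let $c:=\sqrt{\mu\beta}$. The inequality $S_i(a,a')\ge0$ is equivalent to $\|a'-ca\|\le\varrho\|a'+ca\|$. Since $\sum_ip_i=0$, the quantity $W_r:=\sum_i\|(I-Q_r)(p_i\pm cz)\|^2$ is the same for both signs. Hence $W_r\le\varrho^2W_{r-1}$. Finally, $W_{m-1}\ge Nc^2\|z-x_{\bar u}\|^2$ and $W_{-1}\le Nc^2R^2+\sum_iL_i^2$.
\end{proof}

The factor $\varrho$ is the known rate of Peaceman--Rachford splitting~\cite{GB}. If $(V,\cup_{k\ge s}E(k))$ is strongly connected for every $s$, the number of epochs tends to infinity, and so $\Phi\to0$. For the periodic connectivity assumed in~\cite{ZM}, we obtain the exact leading constant.

\begin{corollary}[Worst network with period $B$]
Let $\Phi^{\rm per}$ be the supremum of $\Phi$ over all positive $L_i$ with sum $L$, and over all networks whose union over any $B$ consecutive rounds is strongly connected. For $T\ge(N-1)B$,
\[
\frac{RL(N-1)}{2(\lceil T/B\rceil+N-1)}\le\Phi^{\rm per}\le\frac{RL}{2\lfloor T/((N-1)B)\rfloor}.
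\]
In particular, $T\,\Phi^{\rm per}\to RL(N-1)B/2$ as $T\to\infty$.
\end{corollary}

\begin{proof}
A message being relayed reaches a new agent in every $B$ rounds until all have it. So every $(N-1)B$ rounds contain an epoch, which gives the upper bound.

For the lower bound, take an undirected path whose edges are present only at the multiples of $B$. Repeat the construction in Proposition~\ref{fixed} with $\phi_i=i$, replacing $k$ by $\lceil k/B\rceil$ and $T$ by $\lceil T/B\rceil$. Then let $L_1,L_N\to L/2$.
\end{proof}

\subsection{Unknown networks}\label{unknown}

The limits in Theorems~\ref{th1}(c) and~\ref{th2}(c) are unchanged if the agents know their own labels and the public constants but not the graph sequence. By relaying labeled messages, an agent at event $v$ learns the causal order below $v$. It can then execute its step for every graph sequence consistent with this information, and the output agent keeps a run that matches its own past. This multiplies the message length by at most $2^{N^2T}$, a factor independent of $n$. We do not know whether a factor polynomial in $N$ and $T$ suffices.

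\subsection{Outputs without the optimal value}

In case (i), we asked for a bound $\hat y$ along with the point $\hat x$. Suppose that only $f(\hat x)\le f^*+\epsilon$ is required, on Lipschitz instances and a fixed graph. The output agent can broadcast $\hat x$ and collect the local values in $2D$ more rounds. In the limit of Theorem~\ref{th1}(c), the minimax error of this weaker task therefore lies between the values of $\Phi$ for the deadlines $T+2D$ and $T$.

\section{Examples}

We apply Proposition~\ref{fixed} with $L_i=L/N$. If a Laplacian with nonnegative edge weights $w_e$ has second eigenvalue $\lambda_2$, the Poincar\'e inequality gives
\begin{equation}\label{poin}
\sigma^+\le L\Big(\frac{\sum_ew_e}{N\lambda_2}\Big)^{1/2}.
\end{equation}
On any connected graph, the indicator of $\lfloor N/2\rfloor$ of the agents gives $\sigma^-\ge L/3$.

\subsection{Paths and hypercubes}

On a path, $\phi_i=i$ gives $\sigma^-\ge(L/N)\lfloor N^2/4\rfloor$. Summing the distances to a middle agent gives the same upper bound on $\sigma^+$. Hence
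\[
T\,\Phi\to RL\lfloor N^2/4\rfloor/N\qquad\text{as }T\to\infty .
\]

On the hypercube $\{0,1\}^d$, give the vertex $i$ the variable $\phi_i=\sum_j\xi_ji_j$, where the $\xi_j$ are independent signs. This yields $\sigma^-\ge L\sqrt d/2$, and~\eqref{poin} with $\lambda_2=2$ yields $\sigma^+\le L\sqrt d/2$. Hence
\[
T\,\Phi\to RL\sqrt d/2\qquad\text{as }T\to\infty,
\]
although the diameter is $d$.

\subsection{Stars and expanders}

On a star, $\sigma^+\le L$, so $\Phi$ is of order $RL/T$. Every weighted Laplacian of the star has eigengap at most $1/(N-1)$. The eigengap-based guarantee of~\cite{S18} is thus larger by a factor of order $\sqrt N$.

On bounded-degree expanders,~\eqref{poin} shows that $\Phi$ is again of order $RL/T$ once $T\ge2D$, although $D$ grows like $\ln N$.

\section{Conclusion}

We have determined, in the limit of large dimension and with unrestricted local computation, the minimax error of distributed convex optimization on every time-varying directed network in which all agents can reach the output. We treated nonsmooth problems with a certified cost, and strongly convex problems with the distance to the solution. In both cases the error is given by a semidefinite program built from the causal order. Its dual solutions are optimal algorithms and its primal solutions are hard instances. Open questions include the minimax error when each message carries a single vector, efficient optimal algorithms for unknown graph sequences, and a closed form for the leading constant on every fixed graph.

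\section{Appendix}

We record the standard facts used above.

\subsection{Semidefinite duality}

\noindent\textbf{Fact 1}~\cite[Sec.~5.9]{BV}\textbf{.} Suppose that a semidefinite program has a finite optimal value and a positive definite feasible point at which all inequality constraints are strict. Then its dual has the same value and attains it.

\subsection{Gaussian estimates}

\noindent\textbf{Fact 2.} Let $\Gamma',\Gamma''$ be jointly Gaussian matrices, each with the law of $\Gamma$, whose pairs of rows are independent and identically distributed. For fixed $\xi,\xi'$ and $\theta\in(0,1)$,
\[
\PP\Big(\big|\ip{\Gamma'\xi}{\Gamma''\xi'}-\EE\ip{\Gamma'\xi}{\Gamma''\xi'}\big|>\theta\|\xi\|\|\xi'\|\Big)\le4e^{-n\theta^2/8}.
\]
For unit vectors, this follows by applying $\PP(|\chi_n^2/n-1|>\theta)\le2e^{-n\theta^2/8}$~\cite[Ch.~2]{Wain} to $\|\Gamma'\xi\pm\Gamma''\xi'\|^2$, whose means sum to $4$.

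Anderson's inequality~\cite{And} implies that $\PP(\|G-a\|\le r)\le\PP(\|G\|\le r)$ for every centered Gaussian vector $G$ and every fixed $a$.

\begin{thebibliography}{99}

\bibitem{ABS} N.~Alon, R.~Boppana, and J.~Spencer. An asymptotic isoperimetric inequality. {\em Geometric and Functional Analysis}, 8:411--436, 1998.

\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proceedings of the AMS}, 6:170--176, 1955.

\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In {\em NeurIPS}, 2015. arXiv:1506.01900.

\bibitem{AKZ} S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. In {\em PODS}, 2019.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. {\em Journal of Computer and System Sciences}, 68(4):702--732, 2004.

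\bibitem{BB} R.~L. Bassett and P.~Barkley. Optimal design of resolvent splitting algorithms. Preprint, 2024.

\bibitem{BV} S.~Boyd and L.~Vandenberghe. {\em Convex Optimization}. Cambridge University Press, 2004.

\bibitem{CH} S.~Colla and J.~M. Hendrickx. Automatic performance estimation for decentralized optimization. {\em IEEE Transactions on Automatic Control}, 68(12), 2023.

\bibitem{DF} H.~Debrunner and P.~Flor. Ein Erweiterungssatz f\"ur monotone Mengen. {\em Archiv der Mathematik}, 15:445--447, 1964.

\bibitem{DT20} Y.~Drori and A.~B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. {\em Mathematical Programming}, 184:183--220, 2020.

\bibitem{DT22} Y.~Drori and A.~B. Taylor. On the oracle complexity of smooth strongly convex minimization. {\em Journal of Complexity}, 68, 2022.

\bibitem{DT14} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. {\em Mathematical Programming}, 145:451--482, 2014.

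\bibitem{DAW} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. {\em IEEE Transactions on Automatic Control}, 57(3):592--606, 2012.

\bibitem{GB} P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. {\em IEEE Transactions on Automatic Control}, 62(2):532--544, 2017.

\bibitem{K24} D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. In {\em NeurIPS}, 2024.

\bibitem{K21} D.~Kovalev, E.~Gasanov, A.~Gasnikov, and P.~Richt\'arik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In {\em NeurIPS}, 2021.

\bibitem{Lamport} L.~Lamport. Time, clocks, and the ordering of events in a distributed system. {\em Communications of the ACM}, 21(7):558--565, 1978.

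\bibitem{LLZ} G.~Lan, S.~Lee, and Y.~Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. {\em Mathematical Programming}, 180:237--284, 2020.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. {\em IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.

\bibitem{NOP} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo. Constrained consensus and optimization in multi-agent networks. {\em IEEE Transactions on Automatic Control}, 55(4):922--938, 2010.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. {\em SIAM Journal on Computing}, 22(1):211--219, 1993.

\bibitem{Rock} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{S17} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In {\em ICML}, 2017.

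\bibitem{S18} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. In {\em NeurIPS}, 2018. arXiv:1806.00291.

\bibitem{SBXD} J.~Sun, S.~Boyd, L.~Xiao, and P.~Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. {\em SIAM Review}, 48(4):681--699, 2006.

\bibitem{TL} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. {\em Journal of Complexity}, 3(3):231--243, 1987.

\bibitem{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff. The communication complexity of optimization. In {\em SODA}, 2020.

\bibitem{Wain} M.~J. Wainwright. {\em High-Dimensional Statistics}. Cambridge University Press, 2019.

\bibitem{YK} D.~Yarmoshik and M.~Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

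\bibitem{ZM} M.~Zhu and S.~Mart\'{\i}nez. On distributed convex optimization under inequality and equality constraints via primal-dual subgradient methods. arXiv:1001.2612, 2010.

\end{thebibliography}

\end{document}
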